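# Exact step sizes for positive inertia, and larger ones for negative inertia, in the two-step extragradient method for equilibrium programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial two-step subgradient extragradient method of Yordsorn, Kumam and Rehman in a real Hilbert space, with both proximal steps centred at the inertial point. The bifunction is pseudomonotone with respect to its solution set, has Lipschitz-type constants $c_1,c_2$, and satisfies the usual convexity and weak upper semicontinuity conditions. For every inertial parameter $\alpha\in(0,1/3)$ we find the largest step size that guarantees weak convergence on this class. Convergence holds at the critical step itself, and for arbitrary, non-monotone inertial parameters in $[0,\alpha]$. For a constant $\alpha\ge1/3$ no step size suffices. We also prove that every constant $\alpha\in[-1/2,0)$ admits steps that no constant $\alpha\ge0$ admits.

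*Key words and phrases.* Equilibrium problem, extragradient method, inertial methods, Lipschitz-type condition, exact step size.

## 1. Introduction

The equilibrium problem [4] contains optimization problems, variational inequalities and Nash games as special cases. Among the methods for solving it, those descending from Popov's scheme [16] are economical, because each iteration uses only one new function $f(y_n,\cdot)$. Lyashko and Semenov [11] proved convergence of such a method for $\lambda<1/(4c_1+2c_2)$, where $c_1,c_2$ are the constants in Mastroeni's Lipschitz-type condition [14]. Yordsorn, Kumam and Rehman [19] added inertia and the half-space technique of [5, 12]. Their Theorem 3.1 asserts weak convergence for pseudomonotone bifunctions if $\{\alpha_n\}$ is nondecreasing and

$$0\le\alpha_n\le\alpha<\sqrt5-2,\qquad 0<\lambda\le\frac{1-4\alpha-\alpha^2}{2c_2(1-\alpha)^2+4c_1(1+\alpha+\alpha^2+\alpha^3)}.\tag{1.1}$$

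Related methods with self-adaptive steps appear in [17, 20].

More is known for monotone operators. The inertial proximal point method tolerates $\alpha<1/3$ [1, 2]. For an $L$-Lipschitz operator, Popov's method converges when $\lambda L<1/2$ [9], and the inertial forward-reflected-backward method converges when $\lambda L<(1-3\alpha)/2$ [13, Corollary 4.4]. Shehu [18] used planar rotations to show that the latter bound is sharp at $\alpha=0$ for monotone inclusions. These results do not determine how inertia and step size constrain each other in the method of [19].

In this paper we answer that question for positive inertia. For $\ell>0$ and $0\le\alpha<1/3$, put

$$\Lambda(\ell)=\begin{cases}\dfrac{\ell^2}{c_1+\ell^2c_2},&\ell^2c_2\le c_1,\\[2ex]\dfrac{\ell}{2\sqrt{c_1c_2}},&\ell^2c_2\ge c_1,\end{cases}\qquad\qquad \ell_\alpha=\frac{1-3\alpha}{2(1-\alpha)}.\tag{1.2}$$

We work under Assumption 1 below, which asks for pseudomonotonicity only with respect to the solution set. We make one correction to the printed algorithm, which the proof in [19] also needs (Remark 3.1). The results are as follows.

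- If $0<\alpha<1/3$, the method converges for arbitrary $\alpha_n\in[0,\alpha]$ and arbitrary steps $\lambda_n\le\Lambda(\ell_\alpha)$ bounded away from zero (Theorem 3.1). This region strictly contains (1.1).
- Under Assumption 1, neither $\Lambda(\ell_\alpha)$ nor $1/3$ can be increased, whatever $c_1,c_2$ are. If $\ell_\alpha^2c_2\ge c_1$, the step bound is exact even among pseudomonotone bifunctions (Theorem 4.1).
- For constant parameters with $-1/2\le\alpha<0$, the method converges when $\lambda<\Lambda\big(\tfrac12\sqrt{2-(1-\alpha)^{-2}}\big)$ (Theorem 3.2). This bound exceeds the threshold of every constant $\alpha\ge0$.

The proofs borrow the auxiliary sequence used for the heavy ball method [7] and the weights of Attouch and Cabot [2]. Estimating a quadratic form along a whole trajectory is in the spirit of [10]. The stabilizing effect of negative momentum in games was observed in [8].

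Section 2 collects the tools. Section 3 presents the algorithm and its convergence theorems. Section 4 constructs the test problems that prove exactness, and Section 5 lists what remains open.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$, with normal cone $N_C$ and metric projection $P_C$. We write $t_+=\max\{t,0\}$. For $f:C\times\mathbb H\to\mathbb R$ we set

$$\Delta f(x,y,z)=f(x,z)-f(x,y)-f(y,z),\qquad x,y\in C,\ z\in\mathbb H.$$

**Definition 2.1.** The equilibrium problem asks for $p\in C$ such that $f(p,y)\ge0$ for all $y\in C$. Its solution set is $EP(f,C)$.

**Definition 2.2.** The bifunction $f$ is

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$;

(ii) *pseudomonotone with respect to its solution set* (see [6]) if $f(y,p)\le0$ for all $y\in C$ and $p\in EP(f,C)$;

(iii) *of Lipschitz type* with constants $c_1,c_2>0$ if $\Delta f(x,y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ for $x,y\in C$ and $z\in\mathbb H$.

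Clearly (i) implies (ii). The function $\Lambda$ in (1.2) is the inverse of the continuous increasing function

$$\varphi(\lambda)=\begin{cases}\sqrt{\lambda c_1/(1-\lambda c_2)},&\lambda c_2\le1/2,\\ 2\lambda\sqrt{c_1c_2},&\lambda c_2\ge1/2.\end{cases}$$

**Lemma 2.1** ([3]). *Let $g:\mathbb H\to\mathbb R$ be convex and continuous, let $K$ be nonempty, closed and convex, and let $w\in\mathbb H$. Then $g+\frac12\|\cdot-w\|^2$ has a unique minimizer $x$ on $K$, characterized by $w-x\in\partial g(x)+N_K(x)$. In particular, $g(y)-g(x)\ge\langle w-x,y-x\rangle$ for all $y\in K$.*

**Lemma 2.2** ([15]). *Let $\Omega\subset\mathbb H$ be nonempty. If $\lim\|z_n-p\|$ exists for each $p\in\Omega$, and every weak sequential cluster point of $\{z_n\}$ lies in $\Omega$, then $\{z_n\}$ converges weakly to a point of $\Omega$.*

The next inequality is what allows the inertial parameters to vary freely.

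**Lemma 2.3.** *Let $\ell>0$, $\tau\ge0$ and $\ell+\tau\le1/2$. Let $d_n,e_n\in\mathbb H$ and $\varepsilon_n\ge0$, $n\in\mathbb Z$, be finitely supported sequences with $\|e_n\|^2+\varepsilon_n\le\ell^2\|d_n\|^2$. For arbitrary $\tau_n\in[0,\tau]$, put $u_n=d_{n-1}+e_{n-1}-e_{n-2}$ and*

$$Q_n=\|d_n\|^2-2\langle d_n,e_{n-1}+\tau_nu_n\rangle-2(1+\tau)\varepsilon_n.\tag{2.1}$$

*Then*

$$\sum_nQ_n\ge(1-2\ell-2\tau)\sum_n\|d_n\|^2+\frac\tau8\sum_n\|d_n-d_{n-1}\|^2.$$

*Proof.* We work in the Hilbert space of square-summable $\mathbb H$-valued sequences, with the unitary shift $(Sd)_n=d_{n-1}$. Put $\delta=(I-S)d$ and $h=\ell^{-1}Se-d$. Then

$$2\langle d,Se\rangle=\ell\|d\|^2+\ell^{-1}\|e\|^2-\ell\|h\|^2.$$

Since $2\ell(1+\tau)\le(1-2\tau)(1+\tau)\le1$, the hypothesis gives

$$2\langle d,Se\rangle+2(1+\tau)\sum_n\varepsilon_n\le2\ell\|d\|^2-\ell\|h\|^2.\tag{2.2}$$

Next, $d+u=m+\ell(I-S)h$, where $m=(1+\ell)d+(1-\ell)Sd$ satisfies

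$$\|m\|^2=4\|d\|^2-(1-\ell^2)\|\delta\|^2,\qquad\|(I-S^*)m\|=\|(I-S)m\|\le2\|\delta\|.$$

Using $4\ell\|\delta\|\|h\|\le\frac12\|\delta\|^2+8\ell^2\|h\|^2$ and $\ell\le1/2$, we obtain

$$\begin{aligned}\|d+u\|^2&\le4\|d\|^2-(1-\ell^2)\|\delta\|^2+4\ell\|\delta\|\|h\|+4\ell^2\|h\|^2\\&\le4\|d\|^2-\tfrac14\|\delta\|^2+12\ell^2\|h\|^2.\end{aligned}\tag{2.3}$$

Finally, $2\tau_n\langle d_n,u_n\rangle\le\frac\tau2\|d_n+u_n\|^2$ for every $n$. With (2.2) and (2.3), this yields

$$\sum_nQ_n\ge(1-2\ell-2\tau)\|d\|^2+\frac\tau8\|\delta\|^2+\ell(1-6\tau\ell)\|h\|^2.$$

The last term is nonnegative because $\tau\ell\le1/16$. □

## 3. The algorithm and its convergence for a class of equilibrium problems

**Assumption 1.** *The bifunction $f:C\times\mathbb H\to\mathbb R$ has the following properties.*

$A_1$. *$f(x,x)=0$ on $C$, $EP(f,C)\ne\emptyset$, and $f$ is pseudomonotone with respect to its solution set.*

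$A_2$. *$f$ is of Lipschitz type with constants $c_1,c_2$.*

$A_3$. *$\limsup f(x_n,y)\le f(x,y)$ whenever $x_n,y\in C$ and $x_n\rightharpoonup x$.*

$A_4$. *$f(x,\cdot)$ is convex and continuous on $\mathbb H$ for each $x\in C$.*

**Algorithm 1** (Inertial two-step subgradient extragradient method)

**Initialization:** Take $x_{-1},x_0\in\mathbb H$ and $y_{-1}\in C$.

**Iterative steps:** For $n\ge0$, choose $\alpha_n\in\mathbb R$ and $\lambda_n>0$, and put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 1:** Compute
$$y_n=\arg\min_{y\in C}\Big\{\lambda_nf(y_{n-1},y)+\tfrac12\|w_n-y\|^2\Big\}.$$

**Step 2:** Take $\zeta_n\in\partial f(y_{n-1},\cdot)(y_n)$ with $w_n-\lambda_n\zeta_n-y_n\in N_C(y_n)$, and put
$$H_n=\{z\in\mathbb H:\langle w_n-\lambda_n\zeta_n-y_n,z-y_n\rangle\le0\}.$$

**Step 3:** Compute
$$x_{n+1}=\arg\min_{y\in H_n}\Big\{\lambda_nf(y_n,y)+\tfrac12\|w_n-y\|^2\Big\}.$$

By Lemma 2.1, the steps are well defined and $C\subset H_n$.

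**Remark 3.1.** As printed in [19], the problem defining $y_n$ is centred at $x_n$, although $H_n$ is built from $w_n$. The inclusion $C\subset H_n$, on which the proof there relies, can then fail. For an unconstrained variational inequality, for example, the normal vector of $H_n$ would be $\alpha_n(x_n-x_{n-1})$. Centring Step 1 at $w_n$, with the subgradient specified in Step 2, restores the inclusion. Remark 4.1 rules out the other natural correction. We make no claim about the uncorrected iteration.

The proof in [19] also applies the Lipschitz-type and subgradient inequalities at $x_{n+1}$, which may lie outside $C$. This is why the last argument in $A_2$ and $A_4$ ranges over $\mathbb H$. All results below remain true if $H_n$ is replaced by $C$.

We use the notation

$$u_n=x_n-x_{n-1},\qquad d_n=y_n-y_{n-1},\qquad e_n=x_{n+1}-y_n,$$

$$E_n=\langle w_n-y_n,e_n\rangle-\lambda_nf(y_n,x_{n+1}),\qquad\varepsilon_n=E_n-\|e_n\|^2.$$

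Then

$$u_n=d_{n-1}+e_{n-1}-e_{n-2}.\tag{3.1}$$

Assumption 1 is in force in the following four lemmas.

**Lemma 3.1.** *We have $\varepsilon_n\ge0$, and*

$$\lambda_n\big[f(y_{n-1},y)-f(y_{n-1},y_n)\big]\ge\langle w_n-y_n,y-y_n\rangle,\qquad y\in H_n,\tag{3.2}$$

$$\lambda_nf(y_n,y)\ge\langle w_n-x_{n+1},y-y_n\rangle-\varepsilon_n,\qquad y\in C.\tag{3.3}$$

*Proof.* The subgradient inequality for $\zeta_n$ and the definition of $H_n$ give (3.2). For $y\in C\subset H_n$, Lemma 2.1 gives

$$\lambda_nf(y_n,y)\ge\lambda_nf(y_n,x_{n+1})+\langle w_n-x_{n+1},y-x_{n+1}\rangle.$$

Since $\lambda_nf(y_n,x_{n+1})=\langle w_n-x_{n+1},e_n\rangle-\varepsilon_n$, this is (3.3). Taking $y=y_n$ shows that $\varepsilon_n\ge0$. □

**Lemma 3.2.** *For every $n$, $\ E_n=\|e_n\|^2+\varepsilon_n\le\varphi(\lambda_n)^2\|d_n\|^2$.*

*Proof.* Let $0<s\le1$ and $y=y_n+se_n\in H_n$. Convexity gives $f(y_n,y)\le sf(y_n,x_{n+1})$. Hence, by (3.2), $A_2$ and $\|e_n\|^2\le E_n$,

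$$sE_n\le\lambda_n\Delta f(y_{n-1},y_n,y)\le\lambda_nc_1\|d_n\|^2+\lambda_nc_2s^2E_n.$$

Choose $s=\min\{1,1/(2\lambda_nc_2)\}$ and rearrange. □

**Lemma 3.3.** *Let $\tau_n>-1$ satisfy $\tau_n=\alpha_n(1+\tau_{n+1})$ for all $n$, and let $p\in EP(f,C)$. Put*

$$z_n=x_n+\tau_nu_n,\qquad v_n=z_n-y_{n-1}=e_{n-1}+\tau_nu_n,\qquad\Phi_n=\|z_n-p\|^2-\|v_n\|^2.$$

*Then*

$$\Phi_{n+1}\le\Phi_n-\|d_n\|^2+2\langle d_n,v_n\rangle+2(1+\tau_{n+1})\varepsilon_n.\tag{3.4}$$

*Proof.* We have

$$z_{n+1}-z_n=(1+\tau_{n+1})u_{n+1}-\tau_nu_n=(1+\tau_{n+1})(x_{n+1}-w_n).$$

Since $f(y_n,p)\le0$, (3.3) gives $\langle z_{n+1}-z_n,y_n-p\rangle\le(1+\tau_{n+1})\varepsilon_n$. Insert this into the identity

$$\|z_{n+1}-p\|^2-\|z_n-p\|^2=\|z_{n+1}-y_n\|^2-\|z_n-y_n\|^2+2\langle z_{n+1}-z_n,y_n-p\rangle,$$

and use $z_{n+1}-y_n=v_{n+1}$ and $z_n-y_n=v_n-d_n$. □

**Lemma 3.4.** *In the setting of Lemma 3.3, let $\{\alpha_n\}$ and $\{\tau_n\}$ be bounded and $\inf\lambda_n>0$. Suppose that $d_n\to0$, $E_n\to0$, and $\lim\|z_n-p\|$ exists for each $p\in EP(f,C)$. Then $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ converge weakly to the same solution.*

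*Proof.* We have $e_n\to0$ and $\varepsilon_n\to0$, so $u_n\to0$ by (3.1). Thus $x_n,x_{n+1},y_n,w_n,z_n$ are bounded and their mutual distances tend to zero. By (3.3), $\liminf f(y_n,y)\ge0$ for every $y\in C$. By $A_3$, each weak cluster point of $\{y_n\}$ is a solution. Now apply Lemma 2.2 to $\{z_n\}$. □

We can now prove the main convergence theorem.

**Theorem 3.1.** *Let Assumption 1 hold and let $0<\alpha<1/3$. Suppose that*

$$0\le\alpha_n\le\alpha,\qquad0<\inf_n\lambda_n\le\sup_n\lambda_n\le\Lambda(\ell_\alpha).$$

*Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ of Algorithm 1 converge weakly to the same point of $EP(f,C)$. If $\sup\lambda_n<\Lambda(\ell_\alpha)$, then also $\sum\|y_n-y_{n-1}\|^2<\infty$.*

*Proof.* Put $\ell=\varphi(\sup\lambda_n)$ and $\tau=\alpha/(1-\alpha)>0$. Then $\ell+\tau\le\ell_\alpha+\tau=1/2$, and Lemma 3.2 gives

$$\|e_n\|^2+\varepsilon_n\le\ell^2\|d_n\|^2.\tag{3.5}$$

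The numbers $\tau_n=\sum_{k\ge n}\alpha_n\alpha_{n+1}\cdots\alpha_k$ lie in $[0,\tau]$ and satisfy $\tau_n=\alpha_n(1+\tau_{n+1})$. Fix $p\in EP(f,C)$ and $2\le M\le N$. Summing (3.4), with $Q_n$ as in (2.1), we obtain

$$\|z_{N+1}-p\|^2+\sum_{n=M}^NQ_n-\|v_{N+1}\|^2\le\|z_M-p\|^2.\tag{3.6}$$

We apply Lemma 2.3 to modified sequences. Keep $d_n,e_n,\varepsilon_n$ for $M-2\le n\le N$, replace $d_{N+1}$ by $v_{N+1}$, and set all other entries equal to zero. Keep $\tau_n$ for $M\le n\le N+1$, and set it equal to zero otherwise. The hypothesis of the lemma is preserved. Denote the resulting terms (2.1) by $\widetilde Q_n$. By (3.1),

$$\widetilde Q_n=Q_n\quad(M\le n\le N),\qquad\widetilde Q_{N+1}=-\|v_{N+1}\|^2.$$

The only other terms that can be nonzero satisfy

$$\widetilde Q_{M-2}+\widetilde Q_{M-1}\le\|d_{M-2}\|^2+\|d_{M-1}\|^2+2\ell\|d_{M-1}\|\|d_{M-2}\|.$$

Therefore Lemma 2.3 and (3.6) give

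$$\begin{aligned}\|z_{N+1}-p\|^2&+(1-2\ell-2\tau)\sum_{n=M}^N\|d_n\|^2+\frac\tau8\sum_{n=M}^N\|d_n-d_{n-1}\|^2\\&\le\|z_M-p\|^2+\frac32\big(\|d_{M-1}\|^2+\|d_{M-2}\|^2\big).\end{aligned}\tag{3.7}$$

With $M$ fixed, this shows that $\{z_n\}$ is bounded and $d_n-d_{n-1}\to0$. It also proves the last assertion of the theorem, since in that case $\ell+\tau<1/2$.

The point $x_n=(z_n+\tau_nx_{n-1})/(1+\tau_n)$ is a convex combination of $z_n$ and $x_{n-1}$, so $\{x_n\}$ is bounded. By (3.5),

$$(1-\ell)\|y_n\|\le\|x_{n+1}\|+\ell\|y_{n-1}\|.$$

As $\ell<1/2$, the sequence $\{y_n\}$ is bounded too. For every fixed $k\ge1$,

$$kd_n=y_{n+k}-y_n-\sum_{j=1}^k(d_{n+j}-d_n),$$

and the sum tends to zero as $n\to\infty$. Hence $\limsup\|d_n\|\le2k^{-1}\sup\|y_n\|$ for all $k$. Thus $d_n\to0$, and $E_n\to0$ by (3.5).

Letting $N\to\infty$ and then $M\to\infty$ in (3.7), we get $\limsup\|z_n-p\|\le\liminf\|z_n-p\|$. Lemma 3.4 completes the proof. □

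**Remark 3.2.** The inequality of arithmetic and geometric means gives

$$\frac1{\Lambda(\ell_\alpha)}\le c_2+\frac{4c_1(1-\alpha)^2}{(1-3\alpha)^2}.$$

The reciprocal of the bound in (1.1) is at least $2c_2+4c_1/(1-4\alpha-\alpha^2)$. Moreover,

$$(1-3\alpha)^2-(1-\alpha)^2(1-4\alpha-\alpha^2)=\alpha^2(1+\alpha)^2\ge0.$$

So $\Lambda(\ell_\alpha)$ is strictly larger than the bound in (1.1), and by (1.2) their ratio tends to infinity with $c_2/c_1$. The case $\alpha=0$ of (1.1) is covered by applying Theorem 3.1 with a small positive $\alpha$.

As in [17, 20], the constants $c_1,c_2$ need not be known.

**Corollary 3.1.** *Let Assumption 1 hold, $0<\alpha<1/3$, $0\le\alpha_n\le\alpha$ and $0<\mu<\ell_\alpha$. Take any $\lambda_0>0$ and set*

$$\lambda_{n+1}=\lambda_n\min\big\{1,\ \mu\|d_n\|/\sqrt{E_n}\big\},$$

*with $\lambda_{n+1}=\lambda_n$ if $E_n=0$. Then the iterates converge weakly to a solution.*

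*Proof.* By Lemma 3.2, $\lambda_{n+1}=\lambda_n$ if $\lambda_n\le\Lambda(\mu)$, and otherwise $\lambda_{n+1}\ge\Lambda(\mu)\mu/\varphi(\lambda_0)$. So $\lambda_n$ decreases to a positive limit. For large $n$ it follows that

$$\sqrt{E_n}\le\mu(\lambda_n/\lambda_{n+1})\|d_n\|\le\ell_\alpha\|d_n\|.$$

This is (3.5) with $\ell=\ell_\alpha$, and the preceding proof applies with $M$ large. □

The bound $\Lambda(\ell_\alpha)$ decreases from $\Lambda(1/2)$ as $\alpha$ grows from zero. Reversing the sign of the inertia takes the method beyond $\Lambda(1/2)$.

**Theorem 3.2.** *Let Assumption 1 hold. Suppose that $\alpha_n\equiv\alpha\in[-1/2,0)$ and $\lambda_n\equiv\lambda$, where*

$$0<\lambda<\Lambda\Big(\tfrac12\sqrt{2-(1-\alpha)^{-2}}\Big).$$

*Then $\sum\|y_n-y_{n-1}\|^2<\infty$, and $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ converge weakly to the same point of $EP(f,C)$.*

*Proof.* Put

$$\beta=\frac1{2(1-\alpha)}\in\Big[\frac13,\frac12\Big),\quad\eta=1-2\beta,\quad k=-\alpha\eta=\frac{\eta^2}{2\beta},\quad D=1-2\beta^2,\quad\ell=\varphi(\lambda).$$

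The step condition says that $2\ell^2<D$. Lemma 3.3 applies with $\tau_n\equiv-\eta$.

Use (3.3) at index $n-1$ with $y=y_n$, and (3.2) with $y=y_{n-1}$. This gives

$$\langle w_{n-1}-x_n,d_n\rangle-\varepsilon_{n-1}\le\lambda f(y_{n-1},y_n)\le\langle w_n-y_n,d_n\rangle.$$

Consequently,

$$J_n:=\langle u_n+\alpha(u_n-u_{n-1})+e_{n-1}-d_n,\ d_n\rangle+\varepsilon_{n-1}\ge0.$$

Add the nonnegative quantity $2\eta J_n+2(\ell^2\|d_n\|^2-\|e_n\|^2-\varepsilon_n)$ to the right side of (3.4). With $h=e_{n-1}-(1-\beta)d_n$, the result is

$$\begin{aligned}\Phi_{n+1}+2\|e_n\|^2+2\eta\varepsilon_n\le{}&\Phi_n+2\|e_{n-1}\|^2+2\eta\varepsilon_{n-1}-(D-2\ell^2)\|d_n\|^2\\&-2\|h\|^2-2k\langle d_n,u_n-u_{n-1}\rangle.\end{aligned}\tag{3.8}$$

To absorb the last line, define

$$r_n=u_n-e_{n-1}-\beta u_{n-1},\qquad R_n=k\|u_{n-1}\|^2+\frac{2k}D\|r_n\|^2.$$

With $X=d_n-u_n$ and $Y=d_n-u_{n-1}$, we have $r_n=\beta Y-X-h$ and, by (3.1), $r_{n+1}=\beta X-h$. Completing squares, first in $Y$ and then in $X$, gives

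$$\begin{aligned}&2\|h\|^2+2k\langle d_n,u_n-u_{n-1}\rangle+R_n-R_{n+1}\\&=2\|h\|^2+k\big(\|Y\|^2-\|X\|^2\big)+\frac{2k}D\big(\|\beta Y-X-h\|^2-\|\beta X-h\|^2\big)\\&=\frac kD\|Y-2\beta(X+h)\|^2+\frac{k(1-4\beta^2)}D\Big\|X+\frac{2(1-\beta)}\eta h\Big\|^2+(2+4\alpha)\|h\|^2\ge0.\end{aligned}$$

Hence $\Psi_n=\Phi_n+2\|e_{n-1}\|^2+2\eta\varepsilon_{n-1}+R_n$ satisfies

$$\Psi_{n+1}\le\Psi_n-(D-2\ell^2)\|d_n\|^2.\tag{3.9}$$

Since $v_n=2\beta e_{n-1}-\eta r_n-\eta\beta u_{n-1}$, the Cauchy–Schwarz inequality gives

$$\|v_n\|^2\le\Big(2\beta^2+\frac{\eta^2D}{2k}+\frac{\eta^2\beta^2}k\Big)\big(2\|e_{n-1}\|^2+R_n\big).$$

The first factor equals $2\beta^2+\beta\le1$, so $\Psi_n\ge\|z_n-p\|^2\ge0$. By (3.9), $\{\Psi_n\}$ converges and $\sum\|d_n\|^2<\infty$. Then $E_n$, $e_n$ and $u_n$ tend to zero, and therefore $\Psi_n-\|z_n-p\|^2\to0$. Lemma 3.4 applies. □

**Note.** Suppose that $f$ satisfies the product form of the Lipschitz-type condition,

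$$\Delta f(x,y,z)\le L\|x-y\|\|y-z\|,\qquad x,y\in C,\ z\in\mathbb H.\tag{3.10}$$

For any $\ell>0$, condition $A_2$ then holds with $c_1=\ell L/2$ and $c_2=L/(2\ell)$, and for these constants $\Lambda(\ell)=\ell/L$. This covers $f(x,y)=\langle F(x),y-x\rangle$ with $F$ being $L$-Lipschitz. In that case Algorithm 1 reads

$$y_n=P_C\big(w_n-\lambda_nF(y_{n-1})\big),\qquad x_{n+1}=P_{H_n}\big(w_n-\lambda_nF(y_n)\big).$$

**Corollary 3.2.** *Let $F:C\to\mathbb H$ be $L$-Lipschitz, and let $f(x,y)=\langle F(x),y-x\rangle$ satisfy $A_1$ and $A_3$. With a constant step $\lambda>0$, the iterates converge weakly to a solution of the variational inequality in each of the following cases:*

(i) *$0<\alpha<1/3$, $0\le\alpha_n\le\alpha$ and $\lambda L\le\dfrac{1-3\alpha}{2(1-\alpha)}$;*

(ii) *$\alpha_n\equiv\alpha\in[-1/2,0)$ and $\lambda L<\frac12\sqrt{2-(1-\alpha)^{-2}}$.*

At $\alpha=-1/2$ the bound is $\lambda L<\sqrt{7/18}\approx0.624$. Without inertia, the method diverges on an unconstrained planar rotation as soon as $\lambda L>1/\sqrt3\approx0.577$; see [18, Theorem 2].

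## 4. Test problems and exactness of the bounds

**Theorem 4.1.** *Let $c_1,c_2>0$, and run Algorithm 1 with constant parameters $\alpha\ge0$ and $\lambda>0$. In each case below there is a problem in $\mathbb R^2$, satisfying Assumption 1 and having a unique solution, for which $\{y_n\}$ fails to converge from suitable starting points.*

(i) *$\alpha<1/3$ and $\lambda>\Lambda(\ell_\alpha)$.*

(ii) *$\alpha<1/3$ and $\lambda L>\ell_\alpha$, where $L=2\sqrt{c_1c_2}$. Here $f$ can be taken pseudomonotone and satisfying (3.10).*

(iii) *$\alpha\ge1/3$. Here the problem can be a strongly monotone linear variational inequality.*

Thus, for a constant $\alpha\in(0,1/3)$, convergence is guaranteed under Assumption 1 **if and only if** $\lambda\le\Lambda(\ell_\alpha)$. Among pseudomonotone bifunctions, with (3.10) in place of $A_2$, it is guaranteed if and only if $\lambda L\le\ell_\alpha$.

The proof occupies Subsections 4.1 and 4.2. Replacing $f$ by $\lambda f$, we use step $1$ and constants $a=\lambda c_1$, $b=\lambda c_2$. Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle x,z\rangle=\operatorname{Re}(\bar xz)$. For a small angle $\omega>0$, put

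$$\xi=e^{i\omega},\qquad h=\sin\omega,\qquad W=(1+\alpha)\bar\xi-\alpha\bar\xi^2.$$

We construct problems with an orbit of the form

$$y_n=\xi^n,\qquad x_{n+1}=\rho y_n,\qquad w_n=\rho Wy_n,\tag{4.1}$$

where $\rho\in\mathbb C$. The first two formulas supply the starting points and imply the third. Such an orbit does not converge.

### 4.1. A problem on the disc: proof of (i) and (ii)

*Parameters.* Write $\ell=\ell_\alpha$ and $\sigma=1-\alpha$. Then $\ell\le1/2\le\sigma-\ell$. We choose $\kappa\in(\ell,\ell+1/10)$ and $\theta\in(0,1]$ as follows.

- If $2\sqrt{ab}>\ell$, which is case (ii), take $\theta=1$ and $\kappa<2\sqrt{ab}$.
- Otherwise, $\varphi(\lambda)>\ell$ forces $b<1/2$ and $a>\ell^2(1-b)$. Take $\theta<2b$ close to $2b$ and $\kappa$ close to $\ell$, so that $a>\kappa^2(1-\theta/2)$.

In both cases $\kappa<3/5$ and $\sigma-\kappa>2/5$. Define

$$\rho=1-h^2/3+i\kappa h,\qquad A=\rho(W-1),\qquad B=A(\xi-1)+(\rho-1)\xi.$$

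As $\omega\to0$ we have $W-1=-i\sigma h-\sigma\ell h^2+O(h^3)$, and hence

$$A=-i\sigma h+\sigma(\kappa-\ell)h^2+O(h^3),\qquad B=i\kappa h+\big(\sigma-\kappa-\tfrac13\big)h^2+O(h^3).\tag{4.2}$$

Define real numbers $\gamma,\nu$ by $B=i\gamma\kappa h+\nu\xi$. For small $\omega$,

$$\operatorname{Re}A>0,\qquad\nu=\frac{\operatorname{Re}B}{\cos\omega}>0,\qquad\gamma=1+O(h^2),\qquad|\rho|^2\le1-\frac{h^2}4.\tag{4.3}$$

*The bifunction.* Let $C$ be the closed unit disc. For $x\in C$ and $z\in\mathbb C$, put

$$T=T(x,z)=\frac{\operatorname{Im}(\bar xz)}h,\qquad N(z)=1+\frac{4(|z|^2-1)}{h^2},\qquad q(t)=\min\{t_+,1\}^2,$$

$$G(x,z)=\kappa T+\kappa^2\big[(N(z)-q(T))_+-N(x)_+\big],$$

$$g_0=G_++2\kappa^2(-T)_+,\qquad g_1=\kappa(T-1)_+,\qquad g=\theta g_1+(1-\theta)g_0.$$

The test problem is

$$f(x,z)=\langle Ax,z-x\rangle+\gamma h^2g(x,z).$$

*Conditions $A_1$, $A_3$ and $A_4$.* The function $f$ is continuous and vanishes on the diagonal. The function $t^2-q(t)$ is convex, and $N(z)-T(x,z)^2$ is convex in $z$ because $|x|\le1$. So $N(z)-q(T(x,z))$ is convex in $z$, and hence so is $f(x,z)$.

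Since $N(0)\le N(x)$, we have $g(x,0)=0$. Thus $f(x,0)=-\operatorname{Re}A\,|x|^2<0$ for $x\ne0$. Also $f(0,\cdot)\ge0$. Therefore $EP(f,C)=\{0\}$ and $A_1$ holds.

*Condition $A_2$.* Let $x,y\in C$, $z\in\mathbb C$, $s=T(x,y)$ and $t=T(y,z)$. Then

$$h|s|\le|x-y|,\qquad h|t|\le|y-z|,\qquad T(x,z)=s+t+\delta,$$

where $\delta=h^{-1}\operatorname{Im}\big(\overline{(x-y)}(z-y)\big)$. The formulas for $g_0$ and $g_1$ are $3$-Lipschitz in $T$. So replacing $T(x,z)$ by $s+t$ changes them by at most $3|\delta|$.

For $g_1$ we use

$$(s+t-1)_+-(s-1)_+-(t-1)_+\le|s||t|.$$

The left side is nonpositive unless $s,t>0$. In that case it is at most $(s'+t'-1)_+\le s't'$, where $s'=\min\{s,1\}$ and $t'=\min\{t,1\}$. Thus $\Delta g_1\le\kappa|s||t|+3|\delta|$.

For $g_0$, after the replacement, $\Delta G$ becomes

$$\kappa^2\big[(N(z)-q(s+t))_+-(N(z)-q(t))_++N(y)_+-(N(y)-q(s))_+\big].$$

This is at most $\kappa^2[(q(t)-q(s+t))_++s^2]$. That bound is nonnegative, so it also holds with $G_+$ in place of $G$. The term $(q(t)-q(s+t))_+$ vanishes unless $s<0<t$, and then it is at most $2\min\{-s,t\}$. On the other hand, $(-s-t)_+-(-s)_+-(-t)_+$ is always nonpositive, and it equals $-\min\{-s,t\}$ when $s<0<t$. Hence $\Delta g_0\le\kappa^2s^2+3|\delta|$.

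The linear part of $f$ contributes $\langle A(x-y),z-y\rangle$. Altogether,

$$\Delta f\le\big(\gamma\theta\kappa+|A|+3\gamma h\big)|x-y||y-z|+\gamma(1-\theta)\kappa^2|x-y|^2.\tag{4.4}$$

As $\omega\to0$, the two coefficients tend to $\theta\kappa$ and $(1-\theta)\kappa^2$. If $\theta=1$, then for small $\omega$ we obtain (3.10) with constant $2\sqrt{ab}$, and hence $A_2$. Otherwise we use

$$\theta\kappa|x-y||y-z|+(1-\theta)\kappa^2|x-y|^2\le\kappa^2\Big(1-\frac\theta2\Big)|x-y|^2+\frac\theta2|y-z|^2.$$

The coefficients on the right are strictly smaller than $a$ and $b$, so $A_2$ again holds for small $\omega$.

*The orbit.* Consider the points (4.1). We have $N(y_n)=1$, $T(y_n,x_{n+1})=\kappa$ and, by (4.3), $N(x_{n+1})\le0$. So $g(y_n,x_{n+1})=0$, which is the minimum of $g(y_n,\cdot)$. It follows that

$$w_n-x_{n+1}=Ay_n\in\partial f(y_n,\cdot)(x_{n+1}).$$

Thus $x_{n+1}$ minimizes the objective of Step 3 over the whole plane, and it lies in $C\subset H_n$.

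Next, $g_1(y_n,\cdot)\ge\kappa(T-1)$ and $g_0(y_n,\cdot)\ge\kappa T-\kappa^2$. Both are equalities at $y_{n+1}$, where $T=1$. Since $T(y_n,\cdot)$ has gradient $iy_n/h$, we get $(A+i\gamma\kappa h)y_n\in\partial f(y_n,\cdot)(y_{n+1})$. Moreover,

$$w_{n+1}-y_{n+1}=(A+B)y_n=(A+i\gamma\kappa h)y_n+\nu y_{n+1},$$

and $\nu y_{n+1}\in N_C(y_{n+1})$. By Lemma 2.1, $y_{n+1}$ is the output of Step 1. So (4.1) is an orbit of Algorithm 1, which proves (i).

*Pseudomonotonicity when $\theta=1$.* Let $x,z\in C$. If $|T(x,z)|\le1$, then

$$f(x,z)+f(z,x)=-\operatorname{Re}A\,|x-z|^2\le0.$$

Otherwise, label the two points so that $T=T(x,z)>1$. Using $\langle x,z-x\rangle\le1/4$ and (4.2), we find

$$f(x,z)\le\tfrac14\operatorname{Re}A+\big(h\operatorname{Im}A+\gamma\kappa h^2\big)T\le h^2\Big[\tfrac1{40}+O(h)-\big(\tfrac25+O(h^2)\big)T\Big]<0$$

for small $\omega$, uniformly in $x,z$. In either case the implication of Definition 2.2(i) holds for both orderings of the pair. This proves (ii). □

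### 4.2. A linear problem: proof of (iii)

Take $C=\mathbb C$ and $f(x,z)=\langle Ax,z-x\rangle$, where now

$$\frac1A=\frac1{W-1}+1-\bar\xi,\qquad\rho=\frac A{W-1}.$$

The points (4.1) satisfy $y_n=w_n-Ay_{n-1}$ and $x_{n+1}=w_n-Ay_n$, so they form an orbit. Since $A\to0$ as $\omega\to0$, condition $A_2$ holds for small $\omega$. With $\chi=1-\cos\omega$, a direct computation gives

$$\operatorname{Re}\frac1A=\chi+\frac{3\alpha-1-2\alpha\chi}{2\big((1-\alpha)^2+2\alpha\chi\big)}.$$

This is positive for small $\omega$ if $\alpha>1/3$, and it is at least $\chi/4$ if $\alpha=1/3$. So multiplication by $A$ is strongly monotone, Assumption 1 holds, and $0$ is the only solution. □

**Remark 4.1.** One could instead correct the algorithm of [19] by keeping the centre $x_n$ in Step 1 and building $H_n$ from $x_n$. For that iteration, (4.1) is an orbit of the linear problem with $1/A=\bar\xi\big((W-1)^{-1}-1\big)$ and $\rho=A/(W-1)$. As $\omega\to0$, we have $A\to0$ and $\operatorname{Re}(1/A)\to(\alpha-\ell_\alpha)/(1-\alpha)$. The limit is positive for $(5-\sqrt{17})/4<\alpha<\sqrt5-2$. So that correction fails inside the range (1.1).

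### 4.3. Comparison with the earlier bound

Table 1 evaluates the step-size bounds. A dash means that (1.1) admits no step.

TABLE 1. Upper bounds for $\lambda$ with $c_1=1$, rounded to four decimals

| $\alpha$ | (1.1), $c_2=1$ | Section 3, $c_2=1$ | (1.1), $c_2=100$ | Section 3, $c_2=100$ |
|---|---|---|---|---|
| $-0.5$ | – | 0.2800 | – | 0.0312 |
| $0.1$ | 0.0973 | 0.1314 | 0.0035 | 0.0194 |
| $0.2$ | 0.0255 | 0.0588 | 0.0012 | 0.0125 |
| $0.3$ | – | 0.0051 | – | 0.0034 |

## 5. Conclusion

Under Assumption 1, Algorithm 1 with constant step and constant positive inertia is guaranteed to converge exactly when $\alpha<1/3$ and $\lambda\le\Lambda(\ell_\alpha)$. Letting the inertial parameters vary arbitrarily in $[0,\alpha]$ does not reduce this step range, and constant inertia in $[-1/2,0)$ enlarges it.

We have not determined the threshold for the smaller class of pseudomonotone bifunctions when $c_1>\ell_\alpha^2c_2$. It lies between $\Lambda(\ell_\alpha)$ and $\ell_\alpha/(2\sqrt{c_1c_2})$. We also do not claim that the bounds of Theorem 3.2 or Corollary 3.2 are optimal.
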